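# A Sharp Threshold for the Separation Power of Bayesian Sheaf Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion along a cellular sheaf can keep the classes of a graph apart at infinite depth. A Bayesian sheaf neural network draws a fresh noisy sheaf in every layer, and the deterministic theory does not apply to the resulting product of random operators. We determine how much separation survives, measured by the fraction of feature energy that the labels explain. For Cayley-distributed rotations with noise-to-signal ratio $\tau$, a natural posterior retains a fraction at least $1-2\tau R$, up to an explicit finite-size error, on every connected non-bipartite graph. Here $R$ is an effective resistance. On large tori and on expanders of large girth, the fraction converges to exactly $(1-\tau R)_+$, in every stalk dimension $d\ge2$. On graphs of at most quadratic growth it vanishes at every positive noise level, whatever the mean sheaf. Resampling is essential: on three-dimensional tori, reusing one sampled sheaf gives zero at every noise level.

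**Keywords:** Sheaf diffusion, Bayesian sheaf neural network, Cayley distribution, effective resistance, products of random matrices.

## 1 Introduction

Repeated graph convolution tends to erase the differences between nodes. Sheaf neural networks counter this by transforming each message with a linear map attached to its edge [12]. Their main theoretical support is *linear separation power*: for a suitable sheaf, diffusion run for infinite time leaves the classes linearly separable [2].

Gillespie et al. [10] observed that such a network may depend too heavily on the one sheaf it has learned. Their Bayesian sheaf neural network (BSNN) learns a distribution of sheaves and samples it independently in each layer. For restriction maps in $SO(d)$, they introduced the Cayley distributions and proved a new separation result.

That result concerns a single noiseless sheaf, and rests on the kernel of its Laplacian. In a BSNN the noise creates holonomy around cycles, and the Laplacian changes from layer to layer. It has therefore been unknown whether the Bayesian model keeps the property for which sheaves were introduced. This paper answers that question for the diffusion underlying the orthogonal BSNN.

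**The paper makes three contributions.**

1. We prove that **separation survives at infinite depth** on any large graph for which noise times resistance is small. The bound is non-asymptotic and holds almost surely for every nonzero input (Theorem 1).
2. We find the **exact phase transition** on graphs that approximate an infinite homogeneous graph (Theorem 2). On tori, we show that the ordered phase is created by resampling (Proposition 2).
3. We give **obstructions valid for every choice of mean sheaf** (Theorem 3). For homogeneous graphs, some positive noise level can be tolerated if and only if the limiting graph is transient (Corollary 1).

### 1.1 Related Work

The separation theorems of [2, 10] are deterministic, as are later studies of depth and over-smoothing in sheaf networks [4, 9]. Sheaf effective resistance has been used to study over-squashing [17]. Additive Gaussian noise is known to keep the Dirichlet energy of a recurrent graph network positive [11]. Here the noise is multiplicative, and the question is how much of the energy carries label information.

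The closest mathematical model is the directed polymer. Our condition $\tau R<1$ is the analogue of its $L^2$ region [3], which Cosco, Seroussi and Zeitouni [6] relate to Green functions and recurrence on infinite graphs. The second-moment recursion in Appendix D is standard in that setting. Complex weights have been treated on trees [8], and the infinite-time limit with positive weights on the complete graph [5].

Two features require different arguments here. First, depth tends to infinity on a fixed graph, where the normalized second moment always diverges and the weights have no positivity. Second, separation power allows any choice of sheaf, so an impossibility proof must handle mean operators that are not Markov chains.

The dichotomy between two and three dimensions echoes the Mermin–Wagner theorem [16] and group synchronization on grids [1]. The latter concerns arbitrary estimators built from one fixed noisy connection. Our proofs also adapt the splitting used in concentration-compactness [14], the IMS localization identity [7], and Lifshitz's rare-region argument.

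### 1.2 Overview

Section 2 fixes notation. Section 3 formulates the problem and states the results, and Section 4 evaluates them on examples. Section 5 discusses their scope. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Sheaf Diffusion

Let $G=(V,E)$ be a finite connected simple graph with degrees $D_u\ge1$, and fix $d\ge2$. A sheaf $\mathcal F$ assigns a restriction map $\mathcal F_{u\trianglelefteq e}\in SO(d)$ to each incident node-edge pair. The *transport* along $e=uv$ is $U_{uv}=\mathcal F_{u\trianglelefteq e}^{\mathsf T}\mathcal F_{v\trianglelefteq e}$.

One unit step of sheaf diffusion applies $A=I-\Delta_{\mathcal F}$ to the features $x\in(\mathbb R^d)^V$, where $\Delta_{\mathcal F}$ is the normalized sheaf Laplacian:

$$
(Ax)_u=\sum_{v\sim u}\frac{U_{uv}x_v}{\sqrt{D_uD_v}}.
$$

The operator $A$ is symmetric and $\|A\|\le1$. We write $A=\sum_eA_e$, where $A_e$ contains the two blocks belonging to $e$. Scalar $V\times V$ matrices act on each stalk coordinate separately.

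### 2.2 Cayley Distributions

**Definition 1** ([10]). Let $\operatorname{Cay}(S)=(I-S)^{-1}(I+S)$ and let $X$ be Haar distributed on $SO(d)$. For $M\in SO(d)$ and $0\le\kappa<1$, the *Cayley distribution* $\mathcal C_d(M,\kappa)$ is the law of $\operatorname{Cay}\big(\tfrac{1-\kappa}{1+\kappa}\operatorname{Cay}^{-1}(X)\big)M$.

By [10, Theorem 1], its density at $Y$ with respect to Haar measure is $(1-\kappa^2)^{d(d-1)/2}\det(YM^{\mathsf T}-\kappa I)^{1-d}$. This density lies in the interval

$$
[c,1/c],\qquad c=\Big(\frac{1-\kappa}{1+\kappa}\Big)^{d(d-1)/2}. \tag{1}
$$

**Lemma 1.** *Let $0<\kappa<1$ and let $Y,Y'\sim\mathcal C_d(I,\kappa)$ be independent. Then $\mathbb EY=\sqrt\rho\,I$, where $\rho$ increases from $0$ to $1$ with $\kappa$. Put*

$$
\tau=\rho^{-2}-1,\qquad \xi=\rho^{-1}Y^{\mathsf T}Y'-I.
$$

*Then $\mathbb E\xi=0$, $\mathbb E\xi^{\mathsf T}\xi=\mathbb E\xi\xi^{\mathsf T}=\tau I$ and $\|\xi\|^2\le4(1+\tau)$. Moreover $\mathbb E\xi^2=\beta I$ with $\chi:=|\beta|/\tau<1$. For $d=2$ we have $\tau=\kappa^{-4}-1$ and $\chi=0$.*

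Appendix A contains the proof. We call $\tau$ the *noise-to-signal ratio*.

### 2.3 Effective Resistance

Let $P$ be the normalized adjacency matrix, with $P_{uv}=(D_uD_v)^{-1/2}$ on edges. Its top unit eigenvector is $\phi_u=\sqrt{D_u/(2|E|)}$.

**Definition 2.** For non-bipartite $G$, set

$$
\mathcal Q=\sum_{t\ge0}\big(P^{2t}-\phi\phi^{\mathsf T}\big),\qquad
R=\max_u\frac{\mathcal Q_{uu}}{D_u},\qquad
R'=\max_{u\sim v}\frac{|\mathcal Q_{uv}|}{\sqrt{D_uD_v}},\qquad
t_*=\|\mathcal Q\|.
$$

Since $\mathcal Q\succeq I-\phi\phi^{\mathsf T}$, we have $R'\le R$ and $1\le t_*\le2|E|R$.

**Remark 1.** The number $t_*$ is the relaxation time of the two-step random walk. Diagonalizing $P$ shows that $\mathcal Q_{uu}/D_u+1/(8|E|)$ is the energy of the unit current from $u$ to the stationary distribution in the bipartite double cover of $G$. We therefore call $R=R(G)$ the *resistance* of $G$.

## 3 Separation Power of Bayesian Sheaf Diffusion

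### 3.1 Problem Statement

Fix $0<\kappa<1$ and a labeling $\ell$ of $V$ onto $\{1,\dots,C\}$, with $C\ge2$.

**Definition 3.** The class $\mathcal H^d_\kappa$ consists of the posteriors

$$
q=\prod_{u\trianglelefteq e}\mathcal C_d(M_{u\trianglelefteq e},\kappa_{u\trianglelefteq e})
$$

with arbitrary means $M_{u\trianglelefteq e}\in SO(d)$ and concentrations $\kappa_{u\trianglelefteq e}\le\kappa$. *Bayesian sheaf diffusion* is the process $x_t=A_tx_{t-1}$, where $A_1,A_2,\dots$ come from independent samples of $q$.

The transports are independent across edges and their densities satisfy (1). In particular, $x_0\ne0$ implies $x_t\ne0$ almost surely.

**Definition 4.** Let $\mathsf P$ be the orthogonal projection onto the features of the form $x_u=\phi_uz_{\ell(u)}$, with $z_1,\dots,z_C\in\mathbb R^d$. The *separation ratio* is

$$
\Gamma(x)=\|\mathsf Px\|^2/\|x\|^2 .
$$

Because noise enters at every layer, we study long-run averages. We write $\overline{\operatorname{Av}}\,a_t$ and $\underline{\operatorname{Av}}\,a_t$ for the upper and lower limits of $T^{-1}\sum_{t<T}a_t$ as $T\to\infty$.

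As in the deterministic definition of separation power, the posterior may depend on the labels. The following choice is a noisy version of the class-dependent rotations of [2].

**Definition 5.** Let $\Omega\in SO(d)$ rotate $\lfloor d/2\rfloor$ orthogonal planes by $2\pi/C$. The *class posterior* $q_\kappa$ has $M_{u\trianglelefteq e}=\Omega^{-\ell(u)}$ and all concentrations equal to $\kappa$. Set

$$
m(x)=\sum_u\phi_u\Omega^{-\ell(u)}x_u,\qquad \gamma(x)=|m(x)|^2/\|x\|^2 .
$$

Thus $\gamma$ is the energy fraction in the sections $x_u=\phi_u\Omega^{\ell(u)}m$, and $\gamma\le\Gamma$. We abbreviate $\Gamma(x_t)$ and $\gamma(x_t)$ to $\Gamma_t$ and $\gamma_t$.

These ratios govern the final linear layer. Given a unit vector $x$, draw a node $u$ with probability $\phi_u^2$ and let $z=x_u/\phi_u$, so that $\mathbb E|z|^2=1$. Let $\pi_j$ and $\bar z_j$ be the probability and mean feature of class $j$. Let $\bar z=\mathbb Ez$, and let $H$ be the entropy of the label.

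**Proposition 1.**

1. *Every readout $\operatorname{softmax}(Wz+b)$ has cross-entropy at least $H-\|W\|\sqrt{2\Gamma}$.*
2. *Some such readout with $\|W\|\le1$ has cross-entropy at most $H-\frac12\sum_j\pi_j^2|\bar z_j-\bar z|^2$.*
3. *We have $\sum_j\pi_j|\bar z_j-\Omega^jm|^2=\Gamma-\gamma$. If $d$ is even and $\gamma>0$, the linear classifier $\arg\max_j\langle\Omega^jm,z\rangle$ has error at most $(1-\gamma)/(\gamma\sin^2(\pi/C))$.*

Appendix A contains the proof.

### 3.2 Separation at Infinite Depth

**Theorem 1.** *Let $G$ be connected and non-bipartite, with any labeling. Under the class posterior $q_\kappa$, for every input $x_0\ne0$, almost surely*

$$
\underline{\operatorname{Av}}\,\Gamma_t\ \ge\ \underline{\operatorname{Av}}\,\gamma_t\ \ge\ 1-\tau(R+\chi R')-20\left(\frac{1+\tau t_*}{(1-\chi)^2|E|}\right)^{1/3}.
$$

Appendix B contains the proof. No regularity, degree bound or spectral gap is assumed. For $d=2$, the right side is at least $1-\tau R-20(|E|^{-1}+2\tau R)^{1/3}$. Hence on large graphs of bounded resistance, a noise level independent of the graph size permits any prescribed accuracy below one at most depths.

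**Remark 2.** The proof also covers the step $I-h\Delta_{\mathcal F}$ with $0<h<1$, including on bipartite graphs. With $h'=h\rho/(1-h+h\rho)$, replace $P$ by $(1-h')I+h'P$ and $\xi$ by $h'\xi$. Then $\tau=O(h^2)$ and $R,t_*=O(1/h)$ as $h\to0$, so a small step compensates for a large resistance.

### 3.3 The Exact Threshold

We now consider sequences of labeled graphs $G_n$. The numbers $d,\kappa,C$ are fixed, and the size of the smallest class tends to infinity. Depth tends to infinity first. In the theorems below, $o(1)$ is a deterministic sequence independent of the input.

**Definition 6.** Let $\mathbb G$ be an infinite connected vertex-transitive graph of degree $D$. Let $p_t$ be the return probabilities of its simple random walk, and put

$$
R(\mathbb G)=D^{-1}\sum_{t\ge0}p_{2t}\in(0,\infty].
$$

A sequence of connected non-bipartite graphs $G_n$ *approximates* $\mathbb G$ if $R(G_n)\to R(\mathbb G)$ and, for each $r$ and all large $n$, every rooted $r$-ball of $G_n$ is isomorphic to that of $\mathbb G$.

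**Theorem 2.** *Suppose that $G_n$ approximates $\mathbb G$, and that $d=2$ or $\mathbb G$ is bipartite. Under $q_\kappa$, for every nonzero input, almost surely*

$$
\overline{\operatorname{Av}}\,\Big|\Gamma_t-\big(1-\tau R(\mathbb G)\big)_+\Big|\le o(1).
$$

*The same holds for $\gamma_t$.*

Appendix D contains the proof. By Proposition 1, the two phases look as follows at all but a vanishing fraction of depths. If $\tau R<1$ and $d$ is even, the class means approach a regular $C$-gon of radius $\sqrt{1-\tau R}$. If $\tau R\ge1$, no bounded linear readout asymptotically improves on a constant prediction in cross-entropy.

### 3.4 Obstructions for Every Posterior

One could try to do better with non-flat means or with concentrations that vary over the graph. The next theorem limits all such choices, including those that depend on the input.

**Theorem 3.** *Let $G_n$ have maximum degree at most $D$, and choose any posteriors in $\mathcal H^d_\kappa$. For every nonzero input, the following hold almost surely.*

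1. *$\overline{\operatorname{Av}}\,\Gamma_t\le(1-\tau/D)_++o(1)$.*
2. *Suppose there is a constant $c_0$ such that, for each $r\ge1$ and all large $n$, every $r$-ball has at most $c_0r^2$ nodes. Then $\overline{\operatorname{Av}}\,\Gamma_t\le o(1)$.*

Appendix E contains the proof.

**Corollary 1.** *Suppose that $G_n$ approximates $\mathbb G$. There exist $\kappa<1$ and posteriors in $\mathcal H^d_\kappa$ that keep $\underline{\operatorname{Av}}\,\Gamma_t$ bounded away from zero as $n\to\infty$ if and only if $\mathbb G$ is transient.*

*Proof.* If $\mathbb G$ is transient, then $R(\mathbb G)<\infty$, and $t_*/|E|\to0$ by Appendix D. Apply Theorem 1 with $2\tau R(\mathbb G)<1$. Conversely, a recurrent vertex-transitive graph has at most quadratic growth [19, Theorem 5.13], so Theorem 3 applies. ∎

### 3.5 Resampled and Frozen Sheaves

The BSNN was motivated by sensitivity to a fixed sheaf. The next result exhibits that sensitivity on graphs where resampled noise of the same size is tolerated.

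**Proposition 2.** *Let $G_n=(\mathbb Z/n\mathbb Z)^k$ with $k\ge3$, and let $0<\kappa<1$. Draw one sheaf from $q_\kappa$ and use it in every layer. There are random variables $\epsilon_n\to0$ in probability such that $\limsup_t\Gamma(A^tx_0)\le\epsilon_n$ for Lebesgue-almost every $x_0$.*

Appendix F contains the proof.

## 4 Examples

For $d=2$, Theorem 2 places the transition at $\kappa_c=(R/(1+R))^{1/4}$.

**Case 1: Paths, cycles and two-dimensional grids.** These graphs have at most quadratic growth. For every fixed $d$ and $\kappa<1$, every posterior in $\mathcal H^d_\kappa$ has vanishing separation ratio.

**Case 2: Tori of dimension $k\ge3$.** For odd $n$, Fourier expansion gives

$$
R(G_n)=\frac1{2kn^k}\sum_{p\ne0}\frac1{1-(k^{-1}\sum_i\cos p_i)^2},\qquad p\in\tfrac{2\pi}n\{0,\dots,n-1\}^k .
$$

The summand has inverse-square singularities at $0$ and $(\pi,\dots,\pi)$. Every summation point is at distance at least $\pi/n$ from both, and those within distance $\epsilon$ contribute $O(\epsilon^{k-2})$. The Riemann sums therefore converge to $R(\mathbb Z^k)$.

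Watson's integral [18] gives $R(\mathbb Z^3)=0.2527\ldots$, so $\kappa_c=0.670\ldots$ for $d=2$. At $\kappa=0.9$, the limiting ratio is about $0.87$ with resampling and $0$ without it.

**Case 3: Expanders of large girth.** Let $G_n$ be $D$-regular, $D\ge3$, with girth tending to infinity and $t_*$ bounded. The non-bipartite graphs of [15] are examples. The series for $\mathcal Q$ converges uniformly, so $G_n$ approximates the $D$-regular tree, for which $R=(D-1)/(D(D-2))$. The class posterior has a positive limiting ratio exactly when

$$
\rho^2>\frac{D-1}{D^2-D-1}.
$$

By Theorem 3, no posterior does so when $\rho^2\le1/(D+1)$. Its threshold is thus optimal over all mean sheaves up to a factor $1+O(1/D)$.

**Remark 3.** These thresholds have a price in the training objective. For $d=2$, each restriction map costs $-\log(1-\kappa^2)$ in KL divergence from the uniform prior [10, Proposition 3]. On a $D$-regular graph, separation with a common concentration therefore costs more than $D/\sqrt{D+1}$ nats per node.

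For large $D$, most of this cost is avoidable. Draw one map of each edge uniformly, and determine the other from an independent transport with the original law. The diffusion is unchanged, and the cost becomes $-\frac D2\log(1-\kappa^4)$ per node. At the threshold of Case 3, this tends to $1/2$ as $D\to\infty$.

## 5 Conclusion and Future Directions

Bayesian sheaf diffusion can separate classes at infinite depth, and the noise it tolerates is set by effective resistance. On homogeneous graphs the class posterior has an exact transition, and when the limiting graph is recurrent no mean sheaf prevents collapse.

Like the deterministic separation theorems, these results concern linear diffusion along a single forward pass. The impossibility statements concern separation relative to the root mean square feature. They do not exclude readouts whose weights diverge with the graph size, or which normalize each node separately.

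It remains open whether the class posterior has exactly the best threshold in $\mathcal H^2_\kappa$. It would also be useful to know how far learned, non-uniform concentrations improve on Theorem 1 when a few nodes have large resistance.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** The law of $Y$ is invariant under conjugation by $O(d)$, so $\mathbb EY$ and $\mathbb E\xi^2$ are scalar matrices. Definition 1 replaces each eigenangle $\vartheta$ of $X$ by $2\arctan(\frac{1-\kappa}{1+\kappa}\tan\frac\vartheta2)$. Hence $\mathbb E\operatorname{tr}Y$ increases strictly from $0$ to $d$.

The matrix $Y^{\mathsf T}Y'$ is orthogonal with mean $\rho I$. This gives the first two moment identities and $\|\xi\|\le2/\rho$. Since $Y^{\mathsf T}Y'$ has a density,

$$
2d(\tau\pm\beta)=\mathbb E\|\xi\pm\xi^{\mathsf T}\|_F^2>0 .
$$

For $d=2$, $Y$ is wrapped Cauchy and $\mathbb EY^j=\kappa^{|j|}I$. Thus $\rho=\kappa^2$ and $\mathbb E(Y^{\mathsf T}Y')^2=\rho^2I$, so $\beta=0$. ∎

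**Proof of Proposition 1.** As a function of the logits, cross-entropy is convex, has gradient of norm at most $\sqrt2$, and has Hessian at most $I$. Also $\Gamma=\sum_j\pi_j|\bar z_j|^2$.

For (1), linearize at $b$. The constant prediction costs at least $H$, and the linear term is at least $-\sqrt2\|W\|\sum_j\pi_j|\bar z_j|$.

For (2), give $W$ the rows $\pi_j(\bar z_j-\bar z)$ and use the logits $\log\pi+W(z-\bar z)$. Then $\|W\|_F\le1$. The linear term is $-\|W\|_F^2$, and the remainder is at most $\frac12\|W\|_F^2$.

For (3), the variable $\Omega^{-\ell(u)}z$ has mean $m$, variance $1-\gamma$ and between-class variance $\Gamma-\gamma$. For even $d$, the classifier is correct whenever $|\Omega^{-\ell(u)}z-m|<|m|\sin(\pi/C)$. Apply Markov's inequality. ∎

## Appendix B: Proof of Theorem 1

Replace $x_t(u)$ by $\rho^{-t}\Omega^{-\ell(u)}x_t(u)$. In these coordinates $m(x)=\sum_u\phi_ux_u$, and one step is

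$$
x'=Px+\Xi,\qquad \Xi=\sum_e\Xi_e . \tag{2}
$$

For $e=uv$, the vector $\Xi_e$ equals $\xi_ex_v/\sqrt{D_uD_v}$ at $u$, equals $\xi_e^{\mathsf T}x_u/\sqrt{D_uD_v}$ at $v$, and vanishes elsewhere. The $\xi_e$ are independent copies of $\xi$. For a symmetric scalar matrix $S$, Lemma 1 gives

$$
\mathbb E\langle\Xi,S\Xi\rangle=\sum_{uv\in E}\frac{\tau(S_{uu}|x_v|^2+S_{vv}|x_u|^2)+2\beta S_{uv}\langle x_u,x_v\rangle}{D_uD_v}. \tag{3}
$$

Put $\theta=\tau(R+\chi R')$, $s=\tau/|E|$, $\alpha=(1-\chi)/2$, $Q(x)=\langle x,\mathcal Qx\rangle$ and $\zeta=m(\Xi)$. Let $\|x\|=1$. Since $\sum_{uv\in E}2|x_u||x_v|/\sqrt{D_uD_v}\le1$, taking $S=\mathcal Q$ and $S=\phi\phi^{\mathsf T}$ in (3) yields

$$
\mathbb EQ(\Xi)\le\theta,\qquad \alpha s\le\mathbb E|\zeta|^2\le s. \tag{4}
$$

We also have $Q(Px)=Q(x)-(1-\gamma)$ and $|m(\Xi_e)|^2\le b^2:=4(1+\tau)/|E|$.

By (4), $\mathbb E|m(x_t)|^2$ grows exponentially while $\mathbb Em(x_t)$ stays constant. We therefore work with a bounded, scale-invariant potential.

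**Step 1: The potential.** Let

$$
\delta=10\left(\frac{1+\tau t_*}{(1-\chi)^2|E|}\right)^{1/3},\qquad \gamma_*=1-\theta-\delta,\qquad \eta=s/\delta,\qquad \omega=\eta t_* .
$$

The theorem is trivial unless $\gamma_*\ge\delta$, so assume this. Then

$$
\delta\le\tfrac12,\qquad \omega\le\alpha^2\delta^2/250,\qquad b^2\le2\alpha^2\delta^3/125. \tag{5}
$$

Define a positive definite quadratic form and a potential by

$$
N(x)=|m(x)|^2+\eta Q(x),\qquad \Phi(x)=|m(x)|^2/N(x)\in[0,1].
$$

We will prove that, for every $x\ne0$,

$$
\mathcal D(x):=\mathbb E\Phi(x')-\Phi(x)\ \ge\ \frac\eta{\gamma_*}\big(\gamma_*-3\omega-\gamma(x)\big). \tag{6}
$$

This suffices. The process $\Phi(x_T)-\sum_{t<T}\mathcal D(x_t)$ is a martingale with bounded increments. By the martingale strong law [13], the time average of $\mathcal D(x_t)$ tends to zero almost surely. Hence $\underline{\operatorname{Av}}\,\gamma_t\ge\gamma_*-3\omega\ge1-\theta-2\delta$.

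**Step 2: A one-step inequality.** Keep $\|x\|=1$, and write

$$
N=N(x),\quad N'=N(x'),\quad v=\mathbb EN(\Xi),\quad B=N(Px)+\eta(\theta+\delta).
$$

By (4), $v\le\eta(\theta+\delta)$. Consequently

$$
\mathbb EN'\le B,\quad v\le\min(\eta,B),\quad N-B=\eta(\gamma_*-\gamma),\quad \gamma\le B,\quad \gamma\le N\le\gamma+\omega. \tag{7}
$$

The $\Xi_e$ are independent and centered. Expanding $N'=N(Px+\Xi)$ and using Cauchy–Schwarz gives

$$
|\mathbb E\langle m,\zeta\rangle N'|\le\sqrt\gamma\,\big(2\sqrt{sBv}+bv\big).
$$

Here the last term comes from the cubic part, in which only equal edge indices contribute.

In the fourfold sum for $\mathbb E|\zeta|^2N(\Xi)$, equal indices contribute at most $b^2v$, and each of the three pairings contributes at most $sv$. Since $N'\le2N(Px)+2N(\Xi)$, it follows that

$$
\mathbb E|\zeta|^2N'\le8sB+2b^2v.
$$

For every $a\in\mathbb R^d$, we have $\Phi(x')\ge2\langle a,m+\zeta\rangle-|a|^2N'$. Choose $a=(m+\lambda\zeta)/B$ with $\lambda\ge0$ and take expectations. With $w=\gamma/(NB)$, we obtain

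$$
\mathcal D(x)\ge\eta w(\gamma_*-\gamma)+\frac{2\lambda\alpha s}{B}
-\frac{4\lambda\sqrt{\gamma sBv}+2\lambda bv\sqrt\gamma+8\lambda^2sB+2\lambda^2b^2v}{B^2}. \tag{8}
$$

**Step 3: States with appreciable signal.** Taking $\lambda=0$ proves (6) in three cases.

- If $\gamma\ge\gamma_*$, use $w\le1/\gamma\le1/\gamma_*$.
- If $\gamma_*-3\omega\le\gamma<\gamma_*$, use $\mathcal D\ge0$.
- If $\gamma<\gamma_*$ and $w\ge1/\gamma_*$, the claim is immediate.

**Step 4: States with almost no signal.** It remains to treat $\gamma<\gamma_*-3\omega$ and $w<1/\gamma_*$. Here the noise itself regenerates the signal.

We have $B\le N\le\gamma+\omega$. If $\gamma\ge\omega$, then $1/w\le\gamma+3\omega<\gamma_*$, a contradiction. So $\gamma<\omega$ and $B\le2\omega$.

Next, $\gamma\le NB/\delta$, and (7) gives $Nv\le(B+\eta)v\le2B\eta$. Hence $\gamma v\le2B^2\eta/\delta$.

Take $\lambda=B/(\alpha\delta)$. The second term of (8) is then $2\eta$. By (5), the four subtracted terms sum to at most

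$$
\eta\left(\frac{8\sqrt\omega}{\alpha\delta}+\frac{2\sqrt2\,b}{\alpha\delta^{3/2}}+\frac{16\omega}{\alpha^2\delta}+\frac{2b^2}{\alpha^2\delta^2}\right)\le\eta\,(0.51+0.36+0.04+0.02)<\eta .
$$

Thus $\mathcal D\ge\eta$, which implies (6). ∎

## Appendix C: From Second Moments to Trajectories

For any posterior, write $K=\mathbb EA$, $\Pi_T=A_T\cdots A_1$ and

$$
\varrho_T(a)=\frac{\|K^Ta\|^2}{\mathbb E\|\Pi_Ta\|^2}\in[0,1],\qquad a\ne0.
$$

**Proposition 3.** *In the setting of Theorem 3, let $g\in[0,1]$. Suppose that for each $\epsilon>0$ there is $T_0$ such that, for all large $n$ and all $a\ne0$,*

$$
\frac1{T_0}\sum_{T=1}^{T_0}(\varrho_T(a)-g)_+\le\epsilon .
$$

*Then $\overline{\operatorname{Av}}\,(\Gamma_t-g)_+\le o(1)$ almost surely, for every nonzero input.*

**Proof.** Fix $\epsilon$ and $T_0$. Let $x$ be a unit vector, and let $\Pi=\Pi_T$ with $T\le T_0$. All estimates below are uniform in $x$ and in the posterior. We write $o_{\mathbb P}(1)$ for a term tending to zero in probability. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over the nodewise lengths.

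*The output norm is not small.* For each $u$, let $v(u)$ be a neighbor maximizing $|x_v|$. Conditioning on the other edges and using (1),

$$
\mathbb P\big(|(Ax)_u|<\sigma|x_{v(u)}|\big)\le\psi(\sigma),
$$

where $\psi(\sigma)\to0$ as $\sigma\to0$ and $\psi$ depends only on $d,D,\kappa$. Moreover, $\sum_u|x_{v(u)}|^2\ge1/D$.

By Markov's inequality, with probability at least $1-2\psi(\sigma)$ the exceptional nodes carry at most half of this sum. In that case $\|Ax\|^2\ge\sigma^2/(2D)$. Iterating shows that $1/\|\Pi x\|$ is bounded in probability.

*Splitting the input.* Let $n_0$ be the size of the smallest class. Put $J=\lfloor\sqrt{\log n_0}\rfloor$ and $\delta_j=n_0^{-j/(4J)}$. For some $1\le j\le J$, the nodes with $\delta_{j+1}<|x_u|\le\delta_j$ carry energy at most $1/J$.

Let $a$ and $b$ be the restrictions of $x$ to the nodes below and above this band. Then

$$
\|x-a-b\|=o(1),\quad \|a\|_\infty=o(1),\quad \|b\|_1\le\delta_j^{-1}\le n_0^{1/4},\quad \|a\|_\infty\|b\|_1=o(1).
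$$

The operator $\Pi$ is a contraction of range $T$, so its $\ell^1$ and $\ell^\infty$ operator norms are $O(1)$. Thus $\langle\Pi a,\Pi b\rangle=o(1)$.

*Concentration.* We have $|(\Pi a)_u|^2\le h_u:=\sum_{\operatorname{dist}(u,v)\le T}|a_v|^2$. Outputs at distance greater than $2T$ are independent. Hence $\operatorname{Var}\|\Pi a\|^2=O(\sum_uh_u^2)=o(1)$, and

$$
\|\Pi x\|^2\ge\mathbb E\|\Pi a\|^2-o_{\mathbb P}(1).
$$

The range of $\mathsf P$ has an orthonormal basis of $Cd$ vectors $f$ with $\|f\|_\infty\le\sqrt{D/n_0}$. For each of them, $\langle f,\Pi b\rangle=O(n_0^{-1/4})$ and $\operatorname{Var}\langle f,\Pi a\rangle=O(1/n_0)$. Therefore

$$
\|\mathsf P\Pi x\|^2\le\|K^Ta\|^2+o_{\mathbb P}(1).
$$

Together these estimates give $\Gamma(\Pi_Tx)\le\varrho_T(a)+o_{\mathbb P}(1)$, where we set $\varrho_T(0)=0$. The vector $a$ is the same for all $T\le T_0$. Thus

$$
\sup_{x\ne0}\ \mathbb E\,\frac1{T_0}\sum_{T=1}^{T_0}(\Gamma(\Pi_Tx)-g)_+\le\epsilon+o(1).
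$$

Apply this conditionally to successive blocks of $T_0$ layers and use the martingale strong law. Since $\epsilon$ is arbitrary, the result follows. ∎

## Appendix D: Proof of Theorem 2

Let $g=(1-\tau R(\mathbb G))_+$.

**Lower bound.** We may assume $R(\mathbb G)<\infty$. Fix $T$, and let $\mathcal Q^{(T)}\succeq0$ be the part of the series for $\mathcal Q$ with $t\ge T$. By Definition 6, its diagonal entries are at most $\epsilon_T+o(1)$, where $\epsilon_T=\sum_{t\ge T}p_{2t}$. The same bound then holds for the absolute values of all its entries.

It follows that $t_*\le T+|V|(\epsilon_T+o(1))$. Since $T$ is arbitrary, $t_*/|E|\to0$.

If $\mathbb G$ is bipartite, then $(P^{2t})_{uv}=0$ on edges for $t<T$ and large $n$, so $R'\to0$. If $d=2$, then $\chi=0$. In both cases Theorem 1 gives $\underline{\operatorname{Av}}\,\gamma_t\ge g-o(1)$.

**Upper bound.** Run (2) from $a$ and put $e_t=\mathbb E\|x_t\|^2$. The noises of different layers are orthogonal in $L^2$. For fixed $j$ and large $n$, the $\beta$ term in (3) vanishes when $S=P^{2j}$. Hence, for fixed $T$ and large $n$,

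$$
e_T=\|P^Ta\|^2+\frac\tau D\sum_{j<T}p_{2j}\,e_{T-1-j}.
$$

Define $\Lambda_0=1$ and $\Lambda_T=1+\frac\tau D\sum_{j<T}p_{2j}\Lambda_{T-1-j}$. Since $\|P^ta\|$ is nonincreasing, induction gives $e_T\ge\Lambda_T\|P^Ta\|^2$. Equivalently, $\varrho_T(a)\le1/\Lambda_T$.

The sequence $\Lambda_T$ is nondecreasing, and its limit satisfies $\Lambda=1+\tau R(\mathbb G)\Lambda$ in $[1,\infty]$. So $1/\Lambda\le g$. Proposition 3 now gives $\overline{\operatorname{Av}}(\Gamma_t-g)_+\le o(1)$.

Finally, combine the two bounds using $\gamma_t\le\Gamma_t$ and $|y|=2y_+-y$. ∎

## Appendix E: Proof of Theorem 3

Put $y_t=K^ta$, $e_t=\mathbb E\|\Pi_ta\|^2$ and $K_e=\mathbb EA_e$. If $Ka=0$, then $\varrho_T(a)=0$ for all $T\ge1$. Otherwise every $y_t$ is nonzero, because $K$ is symmetric, and we assume this.

For every $z$, the norm $\|A_ez\|$ does not depend on the transport. Moreover,

$$
\|K\|\le\rho,\qquad \|K_ez\|\le\rho\|A_ez\|,\qquad \|z\|^2/D\le\sum_e\|A_ez\|^2\le\|z\|^2. \tag{9}
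$$

**Proof of part 1.** Split the last layer into its mean and its independent edge noises. By Jensen's inequality and (9),

$$
e_T\ge\|y_T\|^2+\frac{1-\rho^2}D\,e_{T-1}.
$$

Since $\|y_T\|\le\rho\|y_{T-1}\|$, we get $\varrho_T^{-1}\ge1+(\tau/D)\varrho_{T-1}^{-1}$. Thus $\varrho_T\le1/\sum_{j=0}^T(\tau/D)^j$. Apply Proposition 3 with $g=(1-\tau/D)_+$. ∎

**Proof of part 2.** Fix $M\ge1$. We show that, for large $n$, the number of times $T$ with $\varrho_T(a)>2/(c^2M)$ is bounded independently of $a$, $n$ and the posterior. Proposition 3 then applies with $g=0$.

The idea is that $y_T$ is usually close to an eigenvector of $K^2$. Slow spatial modulations of it decay slowly, and the noise accumulates in them.

**Step 1: The noise dominates the mean.** Let $U$ be a transport and $\mathcal L$ a linear map from matrices to a Euclidean space. Haar measure has mean zero, so (1) gives

$$
\mathbb E\|\mathcal L(U-\mathbb EU)\|^2\ge c\,\mathbb E_{\rm Haar}\|\mathcal LU\|^2\ge c^2\,\mathbb E\|\mathcal LU\|^2 .
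$$

Expand $\Pi_T=\prod_t(K+(A_t-K))$. Terms with different sets of noisy layers are orthogonal in $L^2$. Keeping those with exactly one noisy layer,

$$
e_T\ge c^2\sum_{j<T}\sum_e\mathbb E\|K^jA_ey_{T-1-j}\|^2\ge c^2\sum_{j<T}\sum_e\|K^jK_ey_{T-1-j}\|^2. \tag{10}
$$

**Step 2: Regular times.** We will choose large integers $L$ and $W$, and then a small $\delta>0$, in that order.

The ratios $r_t=\|y_{t+1}\|/\|y_t\|\le1$ are nondecreasing, since $\|y_{t+1}\|^2=\langle y_t,y_{t+2}\rangle$. Call $T$ *regular* if $T>2W$ and $r_{T+1}-r_{T-2W}\le\delta$. By telescoping, at most $2W+(2W+1)/\delta$ positive times are not regular.

Fix a regular $T$, normalize $\|y_T\|=1$, and put $\lambda=r_{T-1}$. It suffices to show $e_T\ge c^2M/2$.

If $\lambda\le\lambda_0:=(DM)^{-1/2}$, the term $j=0$ in the first bound of (10) gives $e_T\ge c^2/(D\lambda^2)\ge c^2M$. So assume $\lambda>\lambda_0$, and set $\hat K=K/\lambda$. Below, $o_\delta(1)$ tends to zero with $\delta$, uniformly once $M,L,W$ are fixed.

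For $T-2W\le t\le T$,

$$
\|K^2y_t-r_t^2y_t\|^2=r_t^2(r_{t+1}^2-r_t^2)\|y_t\|^2\le2\delta\|y_t\|^2 .
$$

In this range $|r_t-\lambda|\le\delta$, and $\|y_t\|\le(2/\lambda_0)^{2W}$ once $\delta\le\lambda_0/2$. Hence, in norm,

$$
(I-\hat K^2)y_T=o_\delta(1),\qquad \lambda^{2i}y_{T-1-2i}=y_{T-1}+o_\delta(1)\quad(0\le i<W). \tag{11}
$$

Put $a_e=K_ey_{T-1}$. This vector is supported on the endpoints of $e$, and

$$
\sum_ea_e=y_T,\qquad \sum_e\|a_e\|^2\le\lambda_0^{-2}.
$$

Define

$$
Z=\sum_{i<W}\hat K^{4i},\qquad S=\sum_e\langle a_e,Za_e\rangle .
$$

Keeping the terms $j=2i$ in (10) and using (9) and (11), we get

$$
e_T\ge c^2S-o_\delta(1). \tag{12}
$$

**Step 3: Slow modulations.** Measure distances between edges in the line graph. For large $n$, its balls of radius $1\le r\le L+3$ have at most $Dc_0r^2$ elements. Put $n_L=Dc_0L^2$ and

$$
f(e,e')=\left(1-\frac{\log\max(1,\operatorname{dist}(e,e'))}{\log L}\right)_+,\qquad g_e=\sum_{e'}f(e,e')a_{e'} .
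$$

Since $f(e,e')=1$ whenever $e$ and $e'$ meet,

$$
\sum_e\langle g_e,a_e\rangle=\|y_T\|^2=1. \tag{13}
$$

Suppose that $\operatorname{dist}(e',e'')\le3$, and let $r=\operatorname{dist}(e,e')$. Then $|f(e,e')-f(e,e'')|=O\big(1/((1+r)\log L)\big)$, and this difference vanishes for $r>L+3$. Summing over dyadic shells gives

$$
\sum_e\big(f(e,e')-f(e,e'')\big)^2=O(1/\log L). \tag{14}
$$

This is where quadratic growth enters.

Let $J_{e'e''}=\langle a_{e'},(I-\hat K^2)a_{e''}\rangle$. This symmetric array vanishes beyond distance $3$, and $\sum|J_{e'e''}|$ is bounded in terms of $D$ and $\lambda_0$. Expanding the square shows that

$$
\begin{aligned}
\sum_e\langle g_e,(I-\hat K^2)g_e\rangle={}&\sum_{e'}\Big(\sum_ef(e,e')^2\Big)\langle a_{e'},(I-\hat K^2)y_T\rangle\\
&-\frac12\sum_{e',e''}J_{e'e''}\sum_e\big(f(e,e')-f(e,e'')\big)^2 .
\end{aligned}
$$

The first sum is at most $n_L\lambda_0^{-1}\sqrt D\,\|(I-\hat K^2)y_T\|$. By (11) and (14),

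$$
\sum_e\langle g_e,(I-\hat K^2)g_e\rangle\le\frac{c_1}{\log L}+o_\delta(1), \tag{15}
$$

where $c_1$ depends only on $D,c_0,M$.

**Step 4: Duality.** The operator $I-\hat K^2$ need not be positive, so we use an inequality valid on the whole spectrum. For $z\ge0$, $W\ge2$ and $p=\sum_{i<W}z^i$,

$$
1/p\le1-z+3p/W.
$$

For $z\le1$, this follows from $1/p-(1-z)=z^W/p\le1/W$. For $z>1$, it follows from $1/p\le1/W$ and $p\ge\binom W2(z-1)$.

Take $z=k^4$ for each eigenvalue $k$ of $\hat K$, and use $1-k^4\le2(1-k^2)$. This gives

$$
Z^{-1}\preceq2(I-\hat K^2)+\tfrac3WZ.
$$

Also $\sum_e\langle g_e,Zg_e\rangle\le n_L^2S$. By (13), Cauchy–Schwarz and (15),

$$
1\le S\sum_e\langle g_e,Z^{-1}g_e\rangle\le S\left(\frac{2c_1}{\log L}+\frac{3n_L^2S}W+o_\delta(1)\right).
$$

Choose $L$ so that $2c_1M/\log L\le1/4$, and then $W$ so that $3n_L^2M^2/W\le1/4$. For small $\delta$, the last display forces $S>M$. Decreasing $\delta$ if necessary, (12) gives $e_T\ge c^2M/2$. ∎

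## Appendix F: Proof of Proposition 2

Change coordinates by $x_u\mapsto\Omega^{-\ell(u)}x_u$. This preserves $\Gamma$, and makes the transports independent and identically distributed with mean $\rho I$.

First, $\|A\|\to1$ in probability. To see this, fix $L$ and $\epsilon$. With positive probability, all transports in a given cube of side $L$ are within $\epsilon$ of $I$. The number of disjoint cubes tends to infinity, so such a cube exists with probability tending to one. A constant vector supported on it has Rayleigh quotient at least $(1-\epsilon)(1-1/L)$.

For almost every input, $A^tx_0/\|A^tx_0\|$ approaches the sum $\mathcal E$ of the eigenspaces for $\pm\|A\|$. Put $\epsilon_n=\max_{x\in\mathcal E\setminus\{0\}}\Gamma(x)$. For every $T$,

$$
\epsilon_n\le\|A\|^{-2T}\operatorname{tr}(\mathsf PA^{2T}).
$$

Expand $A^{2T}$ over paths. If a path crosses $j$ edges exactly once, integrating out those edges bounds the norm of its expected transport by $\rho^j$. Let $J_{2T}$ be the number of such edges for a simple random walk of length $2T$ on $\mathbb Z^k$. For $n>4T$, the row-sum bound for symmetric block matrices gives

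$$
\mathbb E\operatorname{tr}(\mathsf PA^{2T})\le Cd\,\|\mathbb EA^{2T}\|\le Cd\,\mathbb E\rho^{J_{2T}}.
$$

By transience, the edge crossed at time zero by a two-sided walk is crossed at no other time with positive probability. The ergodic theorem then gives $J_{2T}\to\infty$ almost surely. Let $n\to\infty$ and then $T\to\infty$, and apply Markov's inequality. ∎
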